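# Dimension-free Krylov exponents for uniformly elliptic HJB equations: an entropy approach to control randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control randomization measures errors along one simulated process, whereas errors propagate along all controlled processes. We compare the two when the volatility is controlled and uniformly elliptic.

We first prove a Krylov estimate for diffusions started from a density, with bounded drift and covariance Lipschitz in the state. Its exponent depends on the metric entropy of the control set and not on the dimension $d$ of the state. At fixed ellipticity, the exponent is $O(\log Q)$ for $Q$ controls, and $O(q)$ for a $q$-parameter family with a fixed Lipschitz constant. Both orders are optimal.

We then consider state-independent coefficients, Lipschitz on a convex control set and spanning a space of fixed dimension. For these, the Poisson-randomized process of Kharroubi, Langrené and Pham dominates every controlled process, on average in time, in an $L^r$ sense. The exponent $r$ is independent of $d$. The constant is independent of the time step, and at most linear in $d$ and in the squared drift bound. This gives an a posteriori error bound for their regression scheme, and an oracle inequality for residual minimization. No Cordes condition is needed.

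## 1 Introduction

We are interested in the Hamilton–Jacobi–Bellman (HJB) equation

$$
\partial_tv+\sup_{a\in A}\Big\{b(x,a)\cdot\nabla v+\tfrac12\operatorname{tr}\big(\Sigma(x,a)D^2v\big)+f(x,a)\Big\}=0,\qquad v(T,\cdot)=g,\tag{1.1}
$$

on $[0,T)\times\mathbb R^d$, where $\Sigma=\sigma\sigma^\top$ and $d$ is large. It describes the maximization, over progressively measurable $A$-valued controls $\alpha$, of

$$
J(\alpha)=\mathbb E\Big[\int_0^Tf(X^\alpha_t,\alpha_t)\,dt+g(X_T^\alpha)\Big],\qquad dX^\alpha_t=b(X_t^\alpha,\alpha_t)\,dt+\sigma(X_t^\alpha,\alpha_t)\,dW_t .\tag{1.2}
$$

Building on [13], Kharroubi, Langrené and Pham [12] replace $\alpha$ by a pure jump process $I$ independent of $W$. They simulate $X^I$, and then alternate regressions and maximizations backward in time. Their error analysis is partial. It concerns a modified scheme without empirical regressions, and its bounds involve suprema over controls, which are as hard to compute as $v$.

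What is missing is an inequality of the form

$$
\sup_\alpha\frac1T\,\mathbb E\int_0^T\varphi(t,X_t^\alpha)\,dt\le K\Big(\frac1T\,\mathbb E\int_0^T\varphi(t,X_t^I)^r\,dt\Big)^{1/r},\qquad\varphi\ge0 .\tag{1.3}
$$

Girsanov's theorem does not provide it, because different volatilities give mutually singular laws. Krylov's estimate [14] leads to $r=d+1$. Since $M$ samples resolve an $L^r$ norm only down to order $M^{-1/r}$, that exponent brings back the curse of dimensionality. We show that the exponent is in fact governed by the size of the control set.

Write $\|\cdot\|$ for the operator norm. The standing assumptions are the following.

1. $A$ is a compact metric space, $b$ and $\sigma$ are Borel, and $|b|\le B$.
2. $\theta\,\mathrm{Id}\le\Sigma\le\mathrm{Id}$ for some $\theta\in(0,1]$, and $\|\Sigma(x,a)-\Sigma(y,a)\|\le L_x|x-y|$.
3. Let $\mathcal N(\varepsilon)$ be the least cardinality of an $\varepsilon$-net of $A$ for the pseudo-distance $\sup_x\|\Sigma(x,a)-\Sigma(x,a')\|$. Then
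$$
\mathcal H:=\Big(\int_0^1\sqrt{\log\big(2\mathcal N(\theta\varepsilon)\big)}\,d\varepsilon\Big)^2<\infty .
$$

If $A$ has $Q$ points, then $\mathcal H\le\log 2Q$. If $A\subset\mathbb R^q$ has diameter at most one for some norm, and $\Sigma$ is $L$-Lipschitz in $a$, then $\mathcal N(\varepsilon)\le(1+2L/\varepsilon)^q$. In that case $\mathcal H=O(q\log(2+L/\theta))$.

**Theorem 1.1.** *There is a universal constant $C_0$ with the following property. Let $p\ge C_0\mathcal H/\theta$ and $p'=p/(p-1)$. For every solution of (1.2) whose initial law has a density $\rho\in L^{p'}$, and every Borel $\varphi\ge0$,*

$$
\mathbb E\int_0^T\varphi(t,X_t^\alpha)\,dt\le 20\,e^{4\beta^2T/(\theta p)}\,T^{1/p'}\,\|\rho\|_{L^{p'}(\mathbb R^d)}\,\|\varphi\|_{L^p((0,T)\times\mathbb R^d)} .\tag{1.4}
$$

*Here $\beta^2=8B^2+c_dL_x^2$, where $c_d$ depends only on $d$. In particular, the constant is also dimension-free when $\Sigma$ does not depend on $x$.*

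The order of the exponent cannot be improved in $Q$ or in $q$. In $\theta$, it is optimal up to a logarithm.

**Theorem 1.2.** *Let $0<\theta\le1/2$, $k=\lfloor1/(2\theta)\rfloor$, $\ell\ge1$, $d=2k\ell$ and $Q=(2k)^\ell$, so that $d\ge\log Q/(2\theta\log(1/\theta))$. Take $b=0$ and $\rho$ standard Gaussian. There is a set of $Q$ constant diagonal covariance matrices, with entries in $\{\theta,1\}$, for which (1.4) fails with every finite constant when $1<p\le1+d/800$.*

For $\theta=1/2$, the convex hull of these matrices is a $\frac12$-Lipschitz image of $[0,1]^q$ with the supremum norm, where $q=d/2$. This gives the optimality in $q$.

To obtain (1.3) from a fixed starting point $x_0$, we add an assumption suited to uncertain volatility models.

**(U)** The coefficients $\kappa(a)=(b(a),\Sigma(a))$ do not depend on $x$. The set $A\subset\mathbb R^q$ is a convex body of diameter at most one. The map $\kappa$ is $L$-Lipschitz for the norm $\max(|b|/B,\|\Sigma\|)$, where $B>0$, and its range lies in an affine space of dimension $m\ge1$. The process $I$ jumps at rate $\lambda>0$. Its initial value and its marks are independent and uniform on $A$.

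**Theorem 1.3.** *Assume (U), start all processes from $x_0$, and put $n=d+TB^2$. There is an exponent*

$$
r_*\le C_1\,q\big(m+\theta^{-1}\log(2+L/\theta)\big),
$$

*with $C_1$ universal, such that (1.3) holds for every $r\ge r_*$ with*

$$
K=C\,n^{r_*/r},\qquad C=C(\theta,q,m,L,\lambda T).
$$

*Moreover, let $N\ge1$ and $t_i=iT/N$. If $\alpha$ is constant on each $[t_i,t_{i+1})$, then for all Borel $\varphi_i\ge0$,*

$$
\frac1N\sum_{i=1}^N\mathbb E\,\varphi_i(X^\alpha_{t_i})\le K\Big(\frac1N\sum_{i=1}^N\mathbb E\,\varphi_i(X^I_{t_i})^r\Big)^{1/r}.\tag{1.5}
$$

Krylov's exponent has been improved in several ways. Fabes and Stroock [8] lowered it under uniform ellipticity. Pucci's conjecture on the optimal elliptic exponent is the subject of the recent papers [5, 11]. Kuo and Trudinger [15], and Guerra, Raiţă and Schrecker [9], treat coefficients in the dual Gårding cones. These classes are defined through the eigenvalues of each matrix, and take no account of how many matrices are available. An $L^2$ theory exists for two elliptic operators [4], and under the Cordes condition [19]. We know of no earlier estimate in terms of the entropy of the control set.

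The idea of our proof is as follows. To concentrate the law of $X_t$ at a given spatial scale, the control must be correlated with the position at that scale. Summed over all scales, the information that the position carries about the control is at most $\log Q$. A related principle for discrete feedback appears in [21]. We make it quantitative with several known tools:

- de Bruijn's identity [20];
- monotonicity along the heat flow, in the manner of [2, 18];
- energy estimates for smoothed Fokker–Planck equations [3];
- chaining [7].

Theorem 1.2 uses iterated laminates, as in [6].

Section 2 proves the three theorems. Section 3 applies them to numerical schemes and to uncertain volatility. Section 4 concludes.

## 2 Occupation estimates

Fix a control $\alpha$ and write $X=X^\alpha$. Let $\gamma_s$ be the centered Gaussian density with covariance $s\,\mathrm{Id}$. For $s>0$, $y\in\mathbb R^d$ and a random variable $\xi$, define

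$$
u(s,t,y)=\mathbb E\,\gamma_s(y-X_t),\qquad\langle\xi\rangle=\frac{\mathbb E[\xi\,\gamma_s(y-X_t)]}{u(s,t,y)},
$$

$$
z=\frac{X_t-y}{s},\qquad G=\nabla\log u=\langle z\rangle .
$$

Spatial derivatives are taken in $y$. Note that $\partial_su=\frac12\Delta u$.

Fix $\delta\in(0,1]$, scales $0<\varepsilon<S$, and times $t'<t''$. Let $\zeta(t,y)$ be Lipschitz and compactly supported on $[t',t'']\times\mathbb R^d$. Let $\Pi$ be the measure $u^{1+\delta}\,ds\,dt\,dy$ on $(\varepsilon,S)\times(t',t'')\times\mathbb R^d$, and set

$$
\Phi(s,t)=\int\zeta^2u^{1+\delta}\,dy,
$$

$$
Y_1=\int_{t'}^{t''}\Phi(S,t)\,dt,\qquad Y_2=\delta\int\zeta^2|G|^2\,d\Pi,\qquad Y_3=\frac1\delta\int|\nabla\zeta|^2\,d\Pi .
$$

For $s\in[\varepsilon,S]$ and on the support of $\zeta$, the function $u$ is bounded above and away from zero, and $\langle|z|^4\rangle$ is bounded. Hence these integrals are finite, and the integrations by parts below are legitimate.

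### 2.1 Entropy bounds

We first bound the information carried by a finite-valued function of the control.

**Lemma 2.1.** *Let $\iota:A\to\{1,\dots,Q\}$ be Borel. Put $w_i=\langle\mathbf 1_{\{\iota(\alpha_t)=i\}}\rangle$ and $\mathcal I=\sum_i|\nabla w_i|^2/w_i$, omitting the values of probability zero. If $h>0$ and $h\ge\log Q$, then*

$$
\int\zeta^2\,\mathcal I\,d\Pi\le16h\,(Y_1+Y_2+Y_3).
$$

*Proof.* Fix $t$. Both $u$ and $uw_i$ solve the heat equation in $(s,y)$. Therefore $\mathcal Lw_i=0$, where $\mathcal L=\partial_s-\frac12\Delta-G\cdot\nabla$. The entropy $H=-\sum_iw_i\log w_i$ lies in $[0,h]$ and satisfies $\mathcal LH=\frac12\mathcal I$.

Put $\omega=H-H^2/(4h)$. Then $0\le\omega\le h$ and $|\nabla\omega|\le|\nabla H|$, and

$$
\mathcal L\omega=\Big(1-\frac H{2h}\Big)\frac{\mathcal I}2+\frac{|\nabla H|^2}{4h}\ge\frac{\mathcal I}4+\frac{|\nabla\omega|^2}{4h}.
$$

Integration by parts gives

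$$
\frac d{ds}\int\zeta^2u^{1+\delta}\omega\,dy=\int u^{1+\delta}\Big[\zeta^2\mathcal L\omega-(\delta\zeta G+\nabla\zeta)\cdot\zeta\nabla\omega-(1+\delta)\,\omega\Big(\zeta G\cdot\nabla\zeta+\frac\delta2\zeta^2|G|^2\Big)\Big]dy .
$$

By Young's inequality, the two subtracted terms are respectively at most

$$
\frac{\zeta^2|\nabla\omega|^2}{4h}+2h\big(\delta^2\zeta^2|G|^2+|\nabla\zeta|^2\big)\qquad\text{and}\qquad2h\Big(\delta\zeta^2|G|^2+\frac{|\nabla\zeta|^2}{2\delta}\Big).
$$

Consequently,

$$
\frac14\int\zeta^2\,\mathcal I\,u^{1+\delta}dy\le\frac d{ds}\int\zeta^2u^{1+\delta}\omega\,dy+4h\int\Big(\delta\zeta^2|G|^2+\frac{|\nabla\zeta|^2}\delta\Big)u^{1+\delta}dy .
$$

Integrate in $s$ and $t$, and use $0\le\omega\le h$. ∎

Next, we apply this to the correlation between the covariance and the position. Define

$$
\bar\Sigma=\langle\Sigma(y,\alpha_t)\rangle,\qquad D=\bar\Sigma^{-1/2}\big\langle\Sigma(y,\alpha_t)(z-G)\big\rangle ,
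$$

and note that $\theta\,\mathrm{Id}\le\bar\Sigma\le\mathrm{Id}$.

**Lemma 2.2.** *We have $\displaystyle\int\zeta^2|D|^2\,d\Pi\le1152\,\mathcal H\,(Y_1+Y_2+Y_3)$.*

*Proof.* In the setting of Lemma 2.1, $\nabla w_i=\langle\mathbf 1_{\{\iota(\alpha_t)=i\}}(z-G)\rangle$. If a random vector $\xi$ equals $\xi_i$ on $\{\iota(\alpha_t)=i\}$, the Cauchy–Schwarz inequality gives

$$
|\langle\xi\cdot(z-G)\rangle|=\Big|\sum_i\xi_i\cdot\nabla w_i\Big|\le\langle|\xi|^2\rangle^{1/2}\,\mathcal I^{1/2}.\tag{2.1}
$$

For $j\ge0$, let $\pi_j$ be a Borel nearest-point map onto a minimal $\theta2^{-j}$-net of $A$, and put $\Sigma_j=\Sigma(y,\pi_j(\alpha_t))$. Let $\mathcal I_0$ correspond to $\iota=\pi_0$. For $j\ge1$, let $\mathcal I_j$ correspond to $\iota=(\pi_j,\pi_{j-1})$. Lemma 2.1 applies to $\mathcal I_j$ with $h_j=2\log(2\mathcal N(\theta2^{-j}))$. Since $\mathcal N$ is nonincreasing,

$$
\sum_{j\ge0}2^{-j}\sqrt{h_j}\le\sqrt{8\mathcal H}.
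$$

For any $e\in\mathbb R^d$ and $j\ge1$,

$$
\langle|\Sigma_0e|^2\rangle\le\langle e\cdot\Sigma_0e\rangle\le e\cdot\bar\Sigma e+\theta|e|^2\le2\,e\cdot\bar\Sigma e,
$$

$$
|(\Sigma_j-\Sigma_{j-1})e|\le3\theta2^{-j}|e|\le3\cdot2^{-j}(e\cdot\bar\Sigma e)^{1/2}.
$$

The series $\Sigma_0+\sum_{j\ge1}(\Sigma_j-\Sigma_{j-1})$ converges uniformly to $\Sigma(y,\alpha_t)$. Apply (2.1) to each term, and take the supremum over $e\cdot\bar\Sigma e=1$. This yields

$$
|D|\le3\sum_{j\ge0}2^{-j}\,\mathcal I_j^{1/2}.
$$

Minkowski's inequality in $L^2(\zeta^2\,d\Pi)$ gives the claim, as $9\cdot16\cdot8=1152$. ∎

### 2.2 From one scale to all scales

By Itô's formula, $\partial_tu=\frac12\operatorname{div}(u\Lambda)$, where

$$
\Lambda=\langle\Sigma(X_t,\alpha_t)z\rangle-2\langle b(X_t,\alpha_t)\rangle=\bar\Sigma G+\bar\Sigma^{1/2}D+R,\qquad|R|\le2B+L_x\,s\langle|z|^2\rangle .\tag{2.2}
$$

We now use this equation to control the finest scale $\varepsilon$ by the coarsest scale $S$.

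**Proposition 2.1.** *If $\delta\le\theta/(36864\,\mathcal H)$, then*

$$
\begin{aligned}
\int_{t'}^{t''}\Phi(\varepsilon,t)\,dt&+\frac{16}\theta\int_\varepsilon^S\big[\Phi(s,t'')-\Phi(s,t')\big]ds\\
&\le3Y_1+\frac{16}\theta\int\Big[\partial_t(\zeta^2)+\frac{4\delta}\theta\zeta^2|R|^2+\frac7\delta|\nabla\zeta|^2\Big]d\Pi .
\end{aligned}
$$

*Proof.* For almost every $t$,

$$
\partial_t\Phi=\int u^{1+\delta}\Big[\partial_t(\zeta^2)-\frac{1+\delta}2\big(\delta\zeta^2G+2\zeta\nabla\zeta\big)\cdot\Lambda\Big]dy .
$$

Write $\Lambda=\bar\Sigma^{1/2}(\bar\Sigma^{1/2}G+D')$, where $|D'|^2\le2|D|^2+2|R|^2/\theta$. Young's inequality gives

$$
\big(\delta\zeta^2G+2\zeta\nabla\zeta\big)\cdot\Lambda\ge\frac\delta2\zeta^2\,G\cdot\bar\Sigma G-2\delta\zeta^2|D'|^2-\frac5\delta|\nabla\zeta|^2 .
$$

Integrating in $s$ and $t$, we obtain

$$
\int_\varepsilon^S\big[\Phi(s,t'')-\Phi(s,t')\big]ds+\frac\theta4Y_2\le4\delta\int\zeta^2|D|^2d\Pi+\int\Big[\partial_t(\zeta^2)+\frac{4\delta}\theta\zeta^2|R|^2\Big]d\Pi+5Y_3 .\tag{2.3}
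$$

By Lemma 2.2 and the choice of $\delta$, the first term on the right is at most $\frac\theta8(Y_1+Y_2+Y_3)$.

On the other hand, the heat equation gives

$$
\int_{t'}^{t''}\Phi(\varepsilon,t)\,dt=Y_1+\frac{1+\delta}2\int\big(\delta\zeta^2|G|^2+2\zeta G\cdot\nabla\zeta\big)d\Pi\le Y_1+2Y_2+Y_3 .
$$

Add to this inequality $16/\theta$ times (2.3). The terms in $Y_2$ cancel, and the result follows. ∎

*Proof of Theorem 1.1.* Take $C_0=4\cdot10^4$ and $\delta=1/(p-1)$, so that $1+\delta=p'$. Since $\mathcal H\ge\log2$, Proposition 2.1 applies.

Choose $c_d$ such that $2s^{-2}|x|^4\gamma_s(x)\le c_d\gamma_{2s}(x)$ for all $x$ and $s$. Then (2.2) gives $|R|^2u\le8B^2u+c_dL_x^2\,u(2s,t,y)$. By Hölder's inequality and the contractivity of the heat semigroup,

$$
\int|R|^2u^{1+\delta}dy\le\beta^2\int u^{1+\delta}dy .
$$

Take $\zeta^2=e^{-ct}$ with $c=4\delta\beta^2/\theta$. This choice is justified by inserting a spatial cutoff and removing it, since $u$ is a bounded probability density for $s\ge\varepsilon$. The last integral in Proposition 2.1 is then nonpositive.

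Choose $S=\varepsilon+\theta T$ and $t'=0$, and put $F(t)=\int_\varepsilon^S\Phi(s,t)\,ds$. As $\Phi$ is now nonincreasing in $s$, we have $F(t)\ge\theta T\,\Phi(S,t)$ and $F(0)\le\theta T\|\rho\|_{p'}^{p'}$. Hence, for every $t''\le T$,

$$
\int_0^{t''}\Phi(\varepsilon,t)\,dt+\frac{16}\theta\big(F(t'')-F(0)\big)\le\frac3{\theta T}\int_0^{t''}F(t)\,dt .
$$

Gronwall's lemma gives $F\le e^{3/16}F(0)$. Therefore

$$
\int_0^T\!\!\int e^{-ct}u(\varepsilon,t,y)^{p'}\,dy\,dt\le\big(16+3e^{3/16}\big)T\|\rho\|_{p'}^{p'}\le20\,T\|\rho\|_{p'}^{p'} .
$$

Apply Hölder's inequality and let $\varepsilon\to0$. Since $\delta/p'=1/p$, this proves (1.4) for continuous compactly supported $\varphi$. The occupation measure therefore has a density in $L^{p'}$ with the corresponding norm bound, and (1.4) extends to Borel $\varphi$. ∎

### 2.3 Comparison with the randomized process

Assume (U), and take $x_0=0$. In this subsection, $c$ and $C$ denote positive constants depending only on $(\theta,q,m,L,\lambda T)$. Put

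$$
\tau_t^\alpha=\int_0^t\kappa(\alpha_v)\,dv,\qquad\nu=m+q(m+1).
$$

**Lemma 2.3.** *Let $0<t\le T$ and $0<\eta\le1$, and let $\kappa^*$ belong to the convex hull of $\kappa(A)$. With probability at least $c\,(t/T)^m\eta^\nu$, the point $\tau^I_t/t$ is within $\eta$ of $\kappa^*$ in the norm of (U).*

*Proof.* By Carathéodory's theorem, $\kappa^*=\sum_{i=0}^mw_i\kappa(a_i)$ for some probability vector $w$. The probability that $I$ has exactly $m$ jumps before $t$ is at least $c(t/T)^m$.

Given this event, the $m+1$ fractions of time and the $m+1$ values of $I$ are jointly uniform on the product of a simplex and $A^{m+1}$. This product is a convex body of dimension $\nu$. Its homothetic copy with center $(w,a)$ and ratio $\eta/(2+L)$ has probability $(\eta/(2+L))^\nu$. On that copy, $\tau_t^I/t$ is within $\eta$ of $\kappa^*$. ∎

We shall use Brownian rescalings in which the new unit of time is at most $T$. After such a rescaling, $|b|\le\sqrt n$. For a pair $\tau=(\tau^1,\tau^2)$ consisting of a vector and a symmetric matrix, put

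$$
\|\tau\|=\max\big(|\tau^1|/\sqrt n,\ \|\tau^2\|\big).
$$

Distances between rescaled coefficients in this norm are at most the original distances in the norm of (U).

Let $\gamma_\tau$ be the Gaussian density with mean $\tau^1$ and covariance $\tau^2$. Then $X_t^I$ has density $\mu_t=\mathbb E\gamma_{\tau_t^I}$. We need three elementary bounds.

First, on the convex set $\{\|\tau\|\le4,\ \tau^2\ge\frac\theta2\mathrm{Id}\}$, differentiation gives

$$
|\nabla\log\gamma_\tau(y)|^2\le C(n+|y|^2),\qquad\Big|\log\frac{\gamma_\tau(y)}{\gamma_{\tilde\tau}(y)}\Big|\le C\|\tau-\tilde\tau\|(n+|y|^2).\tag{2.4}
$$

Second, if $0<s\le1$ and $\|\tau\|\le s/n$, then

$$
\gamma_s\le e^2\,\gamma_{\tau+(0,\,(s+2s/n)\mathrm{Id})}.\tag{2.5}
$$

Indeed, the covariance on the right has eigenvalues in $[s+s/n,\ s+3s/n]$. The normalizing constants thus differ by a factor of at most $e^{3/2}$. For the exponents,

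$$
\frac{|y-\tau^1|^2}{s+s/n}\le\frac{|y|^2}s+\frac{|\tau^1|^2}{s/n}\le\frac{|y|^2}s+1 .
$$

Third, for every control, $t\le2$ and $0<s\le1$,

$$
\mathbb E\,e^{c|X_t|^2/n}\le\int e^{c|y|^2/n}u(s,t,y)\,dy\le C .\tag{2.6}
$$

The first inequality is Jensen's. For the second, let $Z$ be the martingale part of $X_t$ plus the smoothing noise. Then $\mathbb Ee^{\xi\cdot Z}\le e^{3|\xi|^2/2}$, and we integrate this against a Gaussian law in $\xi$. The drift contributes at most $2\sqrt n$ to $|X_t|$.

The next lemma compares $u$ with $\mu$ at any positive scale $s$.

**Lemma 2.4.** *Take $2^{-j}T$ as the unit of time, where $j\ge1$. For $t\in[\frac12,2]$ and $0<s\le\frac12$,*

$$
u(s,t,y)\le C\,2^{jm}(n/s)^\nu\,e^{Cs(n+|y|^2)}\,\mu_t(y).
$$

*Proof.* Let $\tau^*$ be a possible value of $\tau^I_t$, and put $\hat\tau=\tau^*+(0,(s+2s/n)\mathrm{Id})$. Consider the process

$$
v\longmapsto\gamma_{\hat\tau-\tau^\alpha_v}(y-X_v),
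$$

stopped when the least eigenvalue of its covariance reaches $s/2$. By Itô's formula, it is a bounded nonnegative martingale. The covariance decreases with $v$. Hence, on the event $\{\|\tau_t^\alpha-\tau^*\|\le s/n\}$, the process has not been stopped by time $t$. By (2.5),

$$
\mathbb E\big[\gamma_s(y-X_t)\,\mathbf 1_{\{\|\tau_t^\alpha-\tau^*\|\le s/n\}}\big]\le e^2\gamma_{\hat\tau}(y).
$$

Integrate in $\tau^*$ against the law of $\tau_t^I$. The point $\tau_t^\alpha/t$ lies in the convex hull of $\kappa(A)$. By Lemma 2.3, the left side becomes at least $c\,2^{-jm}(s/n)^\nu u(s,t,y)$. By (2.4), the right side becomes at most $e^2e^{Cs(n+|y|^2)}\mu_t(y)$. ∎

This bound blows up as $s\to0$. Proposition 2.1 removes the blow-up.

*Proof of Theorem 1.3.* Put $r_0=\max(C_0\mathcal H/\theta,\ 2\nu+1)$ and $\delta=1/(r_0-1)$, so that $\delta\nu\le\frac12$.

*Step 1: continuous time.* Take $2^{-j}T$ as the unit of time, and let $S=c/n$ with $c$ small. For $s\le S$ and $t\in[\frac12,2]$, Lemma 2.4 and (2.6) give

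$$
\int\Big(1+\frac{|y|^2}n\Big)u^{1+\delta}\mu_t^{-\delta}\,dy\le C\big(2^{jm}(n/s)^\nu\big)^\delta .\tag{2.7}
$$

Apply Proposition 2.1 on $(t',t'')=(\frac12,2)$ with $\zeta=(t-\frac12)\mu_t^{-\delta/2}$. The spatial cutoff can be removed thanks to (2.7). We have $\Phi(s,t')=0$ and $|R|\le2\sqrt n$. By (2.4), the last integrand in the proposition is at most $C(n+|y|^2)\mu_t^{-\delta}$. Therefore, uniformly in $\varepsilon$,

$$
\int_1^2\!\!\int u(\varepsilon,t,y)^{1+\delta}\mu_t^{-\delta}\,dy\,dt\le C(2^{jm}n^\nu)^\delta\Big(S^{-\delta\nu}+n\int_0^Ss^{-\delta\nu}ds\Big)\le C(2^{jm}n^{2\nu})^\delta .
$$

Apply Hölder's inequality and let $\varepsilon\to0$, as in the proof of Theorem 1.1. In the original units, this gives

$$
\frac1T\,\mathbb E\int_{2^{-j}T}^{2^{1-j}T}\varphi(t,X_t)\,dt\le C\,n^{2\nu/r_0}\,2^{-j(1-(m+1)/r_0)}\Big(\frac1T\,\mathbb E\int_0^T\varphi(t,X^I_t)^{r_0}dt\Big)^{1/r_0}.
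$$

Since $m+1\le r_0/2$, we may sum over $j\ge1$. Thus (1.3) holds for $r=r_0$ with constant $Cn$.

*Step 2: discrete time.* Let $\eta=c/n\le\frac12$, and consider $t\in(t_i-\eta T/N,\ t_i)$. Take $t_i$ as the unit of time, so that $v=1-t\le\eta$. Convolving (2.5), with $s=\theta v$, by a Gaussian law gives

$$
\gamma_{v\kappa(a)}\le e^2\gamma_{v\kappa(a')+(0,\,(2\theta v/n)\mathrm{Id})}\qquad\text{whenever }\|\kappa(a)-\kappa(a')\|\le\theta/n .
$$

For each $a$, such points $a'$ fill a proportion at least $cn^{-q}$ of $A$, by homothety. Let $k_v$ be the average over $a'\in A$ of the Gaussian density on the right. Then $\gamma_{v\kappa(a)}\le Cn^qk_v$ for all $a$. The control is constant between $t$ and $t_i$, so Jensen's inequality gives

$$
\mathbb E[\varphi_i(X_{t_i})\mid\mathcal F_t]\le\varphi(t,X_t),\qquad\text{where}\quad\varphi(t,x)^{r_0}:=Cn^q\int\varphi_i(x+y)^{r_0}k_v(y)\,dy .
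$$

The density $\mu_t*k_v$ is a mixture of Gaussians whose parameters are within $4v$ of $\tau_1^I$. By (2.4), it is at most $\mu_1(y)e^{Cv(n+|y|^2)}$. The Cauchy–Schwarz inequality and (2.6) then give

$$
\mathbb E\,\varphi(t,X_t^I)^{r_0}\le Cn^q\big(\mathbb E\,\varphi_i(X^I_{t_i})^{2r_0}\big)^{1/2}.
$$

Return to the original units, put $\varphi=0$ at all other times, and apply Step 1. We obtain

$$
\frac\eta N\sum_i\mathbb E\,\varphi_i(X_{t_i})\le Cn\Big(\frac{\eta\,n^q}N\sum_i\big(\mathbb E\,\varphi_i(X^I_{t_i})^{2r_0}\big)^{1/2}\Big)^{1/r_0}.
$$

Since $q\le r_0$, inequality (1.5) holds for $r=2r_0$ with constant $Cn^3$.

*Step 3: larger exponents.* Suppose either inequality holds with exponent $r_1$ and constant $K_1$, and let $r\ge r_1$. Apply it to the $(r/r_1)$-th powers of the test functions, and use Jensen's inequality on the left. It then holds with exponent $r$ and constant $K_1^{r_1/r}$. It remains to take $r_*=6r_0$ and to note that $\nu\le3qm$. ∎

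### 2.4 Optimality of the exponent

*Proof of Theorem 1.2.* Divide the coordinates into $\ell$ groups of size $2k$. A control selects one coordinate in each group. The selected coordinates have variance $1$, and the others have variance $\theta$.

The convex hull $\mathcal K$ of these $Q$ matrices consists of the matrices $\operatorname{diag}(\theta+(1-\theta)w_i)$, where $w$ is a probability vector on each group. Its center is $V_0=v_0\mathrm{Id}$, with $v_0=\theta+(1-\theta)/(2k)\le1/k$.

Put $\delta=1/(p-1)\ge800/d$. We shall construct smooth solutions of

$$
\partial_tu=\tfrac12\sum_{i,j}\partial_{ij}(uV_{ij}),\qquad u>0,\quad V\in\mathcal K,\tag{2.8}
$$

with $u(0,\cdot)=\rho$ and with $\iint u^{1+\delta}$ arbitrarily large. The equation is linear in the *state* $U=(u,uV)$. We use states with $V$ in the relative interior of $\mathcal K$. They form a convex cone which is open in its linear span.

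*Step 1: splittings.* Consider a decomposition $U=\vartheta U_++(1-\vartheta)U_-$, with $0<\vartheta<1$ and $U_\pm=u_\pm(1,V_\pm)$. Call it *admissible* if either $u_+=u_-$, or $u_+(V_+)_{ii}=u_-(V_-)_{ii}$ for some $i$.

Pair off the coordinates within each group. For each of the $d/2$ pairs $(i,i')$, put

$$
E_i=\frac{1-\theta}{8k}\big(e_ie_i^\top-e_{i'}e_{i'}^\top\big),\qquad\eta=\frac{1-\theta}{8kv_0}\in\Big[\frac1{16},\frac14\Big].
$$

A state $u(1,V)$ with $V_{ii}=v_0$ splits admissibly into the two states $\frac u{1\pm\eta}(1,V\pm E_i)$, with weights $\frac{1\pm\eta}2$. This multiplies the mean of $u^{1+\delta}$ by

$$
\tfrac12\big[(1+\eta)^{-\delta}+(1-\eta)^{-\delta}\big]\ge(1-\eta^2)^{-\delta/2}\ge e^{\delta/512}.
$$

Start from $(1,V_0)$, and do this once for each pair. The resulting matrices have the form $V=V_0+\sum_i\pm E_i$. Now split each $u(1,V)$, with equal weights, into $u(1,V_0)$ and $u(1,2V-V_0)$. Every matrix used lies in the relative interior of $\mathcal K$, because each $w_i$ moves from $1/(2k)$ by at most $1/(4k)$.

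The states that have returned to $V_0$ contribute at least $\frac12e^{\delta d/1024}>1$ to the mean of $u^{1+\delta}$. Repeat the whole procedure on those states. We obtain finite trees of admissible splittings whose leaves have an arbitrarily large mean of $u^{1+\delta}$.

*Step 2: realization.* Given an admissible splitting, put $\mathcal D_\pm=\partial_t-\frac12\operatorname{tr}(V_\pm D^2)$. These operators commute. Hence, for any smooth $\phi$, the field

$$
P=(1,V_+)\,\mathcal D_-\phi-(1,V_-)\,\mathcal D_+\phi
$$

solves the linear equation in (2.8).

Let $\chi$ be a smooth cutoff in a space-time cube, with values in $[0,1]$. Let $\psi$ be smooth and periodic, with mean zero and values in $[-\vartheta,1-\vartheta]$. Choose it equal to one of these endpoints outside a set of small measure. Let $\psi_1$ and $\psi_2$ be periodic functions with $\psi_1'=\psi_2''=\psi$.

In the first admissible case, take for $\phi$ a suitable multiple of $\chi\,\psi_1(Mt)/M$. In the second, take a suitable multiple of $\chi\,\psi_2(Mx_i)/M^2$. In both cases,

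$$
P=\chi\,\psi(M\,\cdot)\,(U_+-U_-)+O(1/M).
$$

For large $M$, the field $U+P$ thus stays arbitrarily close to the segment $[U_-,U_+]$. It is close to $U_+$ and to $U_-$ on finite unions of cubes, of relative volumes close to $\vartheta$ and $1-\vartheta$. We repeat the construction on these cubes, following a finite tree from Step 1. The accumulated error can be made as small as we wish, so the field stays in the open cone of states.

Let $u^0(t,\cdot)$ be the centered Gaussian density with covariance $\mathrm{Id}+tV_0$. Divide a fixed closed cube in $(0,T)\times\mathbb R^d$ into small cubes on which $u^0$ is nearly constant. On each, add the corresponding multiple of the above perturbation to $u^0(1,V_0)$. This gives smooth solutions of (2.8), unchanged outside the fixed cube, with $\iint u^{1+\delta}$ arbitrarily large.

*Step 3: controls.* By uniqueness for the Fokker–Planck equation with smooth coefficients, $u(t,\cdot)$ is the density of the diffusion with covariance $V(t,x)$ and initial density $\rho$.

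At each step of its Euler scheme, write the frozen covariance as a convex combination of the $Q$ matrices. Use each matrix for the corresponding fraction of the step. The resulting $A$-valued control reproduces the law of the Euler scheme at the grid times, so the controlled process converges in law to the diffusion.

An estimate of the form (1.4) would pass to this limit for continuous compactly supported $\varphi$. By duality it would bound $\iint u^{1+\delta}$, a contradiction. ∎

## 3 Applications

In this section, (U) holds, $r\ge r_*$, and $K$ is the constant of Theorem 1.3. All rewards and approximations are Borel and grow at most exponentially in $x$, uniformly in the other variables.

### 3.1 The regression scheme

Put $\Delta=T/N$. At each date, the algorithm of [12] produces an empirical regression $\hat y_i(x,a)$. It then sets $\hat Y_i(x)=\max_a\hat y_i(x,a)$, starting from $\hat Y_N=g$. We allow the $\hat y_i$ to be arbitrary, provided that they and $f$ are continuous in $a$. Any basis and any training sample are therefore covered. Expectations are taken with that sample held fixed.

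There are two price estimates. The first is $P_1=\hat Y_0(x_0)$. The second is $P_2=J^\pi(\hat\alpha)$, where $\hat\alpha$ is a Borel maximizing feedback and

$$
J^\pi(\alpha)=\mathbb E\Big[\sum_{i<N}\Delta f(X^\alpha_{t_i},\alpha_{t_i})+g(X_T^\alpha)\Big].
$$

Let $v^\pi$ be the supremum of $J^\pi$ over controls that are constant on each step. Define the residuals

$$
e_i(x,a)=\hat y_i(x,a)-\Delta f(x,a)-\mathbb E\,\hat Y_{i+1}\big(x+\Delta b(a)+\sigma(a)W_\Delta\big),\qquad\bar e_i=\sup_a|e_i(\cdot,a)| .
$$

**Proposition 3.1.** *We have $P_1-\mathcal E\le P_2\le v^\pi\le P_1+\mathcal E$, where*

$$
\mathcal E=\bar e_0(x_0)+KN\Big(\frac1N\sum_{i=1}^{N-1}\mathbb E\,\bar e_i(X^I_{t_i})^r\Big)^{1/r}.
$$

*Proof.* For any control that is constant on each step, telescoping gives

$$
J^\pi(\alpha)=P_1-\sum_{i<N}\mathbb E\big[\hat Y_i(X^\alpha_{t_i})-\hat y_i(X^\alpha_{t_i},\alpha_{t_i})\big]-\sum_{i<N}\mathbb E\,e_i(X^\alpha_{t_i},\alpha_{t_i}).
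$$

The first sum is nonnegative, and it vanishes for $\hat\alpha$. By (1.5), the second is at most $\mathcal E$ in absolute value. ∎

Thus one-step errors accumulate linearly in $N$, as they do without control. The bound involves only expectations under the randomized law.

### 3.2 Residual minimization

Assume that $f$ is continuous. Call $\psi\in C^{1,2}([0,T]\times\mathbb R^d)$ a *candidate* if $\psi(T,\cdot)=g$, and if $\psi$ and its derivatives grow at most exponentially. A nonsmooth payoff can first be replaced by a smooth uniform approximation, when one exists. This changes $v$ by at most the approximation error.

Let $\mathcal R[\psi]$ be the left side of (1.1) evaluated at $\psi$. Write $\|\cdot\|_r$ for the $L^r$ norm under the law of $(\mathsf t,X^I_{\mathsf t})$, where $\mathsf t$ is an independent uniform time in $[0,T]$.

**Proposition 3.2.** *Every candidate satisfies*

$$
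|\psi(0,x_0)-v(0,x_0)|\le KT\,\|\mathcal R[\psi]\|_r .\tag{3.1}
$$

*Let $\Psi$ be a class of candidates whose residuals are bounded by $\Gamma$ and admit an $\eta$-net of cardinality $\mathcal M$ in the supremum norm. Let $\hat\psi\in\Psi$ be a measurable minimizer of the empirical mean of $|\mathcal R[\psi]|^r$ over $M$ independent copies of $(\mathsf t,X^I_{\mathsf t})$. Then*

$$
\mathbb E|\hat\psi(0,x_0)-v(0,x_0)|\le KT\Big[2\inf_{\psi\in\Psi}\|\mathcal R[\psi]\|_r+3\eta+\Gamma\Big(\frac{2\log(1+\mathcal M)}M\Big)^{1/r}\Big].
$$

*Proof.* Itô's formula gives $J(\alpha)\le\psi(0,x_0)+\mathbb E\int_0^T\mathcal R[\psi](t,X_t^\alpha)\,dt$. Now let $\alpha$ maximize the Hamiltonian of $\psi$ at the points of a grid, and stay constant in between. By continuity and uniform integrability, the gap in this inequality tends to zero with the mesh. Hence (1.3) yields (3.1).

For the $j$-th element of the net, let $y_j$ and $y'_j$ be the true and empirical means of $|\mathcal R/\Gamma|^r$. A variable $\xi\in[0,1]$ satisfies $\mathbb Ee^{-\xi}\le e^{-\mathbb E\xi/2}$. Therefore $\Omega=\max_j(y_j/2-y'_j)^+$ satisfies $\mathbb Ee^{M\Omega}\le1+\mathcal M$, and so $\mathbb E\Omega\le\log(1+\mathcal M)/M$.

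Write $\|\cdot\|_{r,M}$ for the empirical norm. Comparing $\hat\psi$ with the nearest element of the net gives

$$
\|\mathcal R[\hat\psi]\|_r\le2\|\mathcal R[\hat\psi]\|_{r,M}+3\eta+\Gamma(2\Omega)^{1/r}.
$$

Take expectations, and use the minimality of $\hat\psi$, Jensen's inequality and (3.1). ∎

At $r=r_*$, the statistical term is below $\epsilon$ as soon as $M\ge2(CnT\Gamma/\epsilon)^{r_*}\log(1+\mathcal M)$. This is polynomial in $n$, $\Gamma$, $1/\epsilon$ and the entropy of the class.

### 3.3 Uncertain volatilities and correlation

Divide $d$ assets into two groups. Let their log-prices have drift $-\frac12\operatorname{diag}\Sigma(a)$ and covariance

$$
\Sigma(a)=\begin{pmatrix}s_1^2V_1&\varrho s_1s_2V_{12}\\ \varrho s_1s_2V_{12}^\top&s_2^2V_2\end{pmatrix},\qquad a=(s_1,s_2,\varrho)\in[s_{\min},s_{\max}]^2\times[-\bar\varrho,\bar\varrho].
$$

Here $0<s_{\min}<s_{\max}$ and $0<\bar\varrho<1$. The matrices $V_1$ and $V_2$ are positive definite, and $\Sigma(1,1,1)$ is positive semidefinite. For $d=2$ this is the last model tested in [12], in which the optimal control is not bang-bang.

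After a linear change of variables, (U) holds with $q=m=3$ and

$$
\theta=\frac{(1-\bar\varrho)\,s_{\min}^2}{(1+\bar\varrho)\,s_{\max}^2}.
$$

The constant $L$ depends only on the parameter ranges. So the exponent $r_*$ is the same for any number of assets. Suppose in addition that the diagonal entries of $V_1$ and $V_2$ are bounded, and that their eigenvalues are bounded below, uniformly in $d$. Then $B^2=O(d)$, and both propositions hold with $K=O(d^{\,r_*/r})$.

### 3.4 Comparison with other error bounds

The passage from an inequality such as (1.5) to Proposition 3.1 is standard in approximate dynamic programming, where the inequality is *assumed* under the name of concentrability [16]. The sampling argument in Proposition 3.2 is also standard. The contribution here is to prove the inequality for controlled volatility, uniformly in the time step.

Residual bounds in the supremum norm, such as those of [17], require control of the residual at every point of a large domain. Dual upper bounds for uncertain volatility are developed in [10] through a pathwise optimization. A posteriori bounds for that model are also studied in [1]. Our bounds use one moment of the residual along randomized paths, and the order of that moment does not grow with $d$.

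## 4 Conclusion

For uniformly elliptic controlled diffusions, the exponent in Krylov's estimate is bounded by a multiple of the entropy of the control set divided by the ellipticity. Under (U), it follows that one simulated process controls the errors of all strategies, with a constant polynomial in the dimension and uniform in the time step.

Several questions remain open.

- Degenerate volatilities are not covered, and the numerical constants have not been optimized.
- For state-dependent coefficients, we have proved the Lebesgue-norm estimate (1.4), but not a polynomial constant in (1.3).
- For the backward scheme of [12], our bound is a posteriori. We do not prove that least squares makes the residuals small in $L^r$. Theorem 1.3 suggests fitting an $r$-th power loss instead.
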